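\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A branching Monte Carlo method for trigonometric functions of symmetric matrices: on known bounded-degree patterns, shallow minors are the only obstruction to quasi-polynomial query cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Monte Carlo method is given for one entry of $\cos(tA)u$, and of other oscillatory functions of a real symmetric matrix with $\|A\|_2\le1$, the error being measured relative to $\|u\|_2$. When the graph of $A$ is a tree of bounded degree, a fixed accuracy costs $t^{O(\log t)}$ operations, whatever the size of the matrix. We prove that $t^{\Omega(\log t)}$ entries must be read in the worst case. More generally, let the sparsity pattern be any bounded-degree graph $G$, known in advance, and let $\omega_r(G)$ be the order of its largest clique minor of depth $r$. The number of entries that an optimal randomized algorithm reads in the worst case lies between $c\,\omega_{ct^{1/3}}(G)^{1/3}$ and $(t\,\omega_{Ct^{10}}(G))^{C\log t}$. Hence this number is quasi-polynomial in $t$ on a class of such patterns if and only if $\omega_r$ is quasi-polynomial in $r$. For planar patterns it is $t^{\Theta(\log t)}$.
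\end{abstract}

\section{Introduction}

Probabilistic methods for matrix functions are much better understood for diffusive problems than for oscillatory ones. Waves on networks, systems of coupled oscillators and continuous-time quantum walks are described by $\cos(tA)$, $\sin(tA)$ or $\cos(t\sqrt A)$. The entries of these matrices are sums of exponentially large terms which almost cancel, and this is the situation in which sampling usually fails.

Krylov and polynomial methods \cite{Higham} need $O(t)$ matrix--vector products when $\|A\|\le1$. If a single entry of the result is wanted, they can be confined to a ball of radius $O(t)$ in the graph of the matrix. The cost is then polynomial in $t$ on lattices (see e.g.\ \cite{SF}), but it is exponential already on a binary tree.

The Monte Carlo alternative goes back to von Neumann and Ulam \cite{FL}. It returns a single entry at a cost that need not depend on the size of the matrix. Acebr\'on, Herrero and Monteiro \cite{AHM}, building on \cite{Acebron}, gave a multilevel method of this kind for the exponential, with cost $O(\varepsilon^{-2})$ for accuracy $\varepsilon$. They closed by asking whether it extends to trigonometric and hyperbolic functions. General power series can be sampled along random paths \cite{GAM,MS}, but for the cosine the resulting bounds grow exponentially with $t$.

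For some matrices this growth is unavoidable. Exponential lower bounds for all randomized algorithms follow from the glued trees of Childs et al.\ \cite{Childs,Babbush}, and Montanaro and Shao \cite{MS} proved such bounds for every function of large approximate degree (see also \cite{Cifuentes}). These results use specially designed graphs. They leave open which patterns are hard, and in particular whether exponential growth of balls is enough. For trees, the closest result is that of Zhan, Kimmel and Hassidim \cite{ZKH}, who found formula trees of depth $n$ that a quantum algorithm evaluates with $n^{O(1)}$ queries and that require $n^{\Omega(\log\log n)}$ classical queries. We know of no size-independent upper bound subexponential in $t$, even for a binary tree with arbitrary weights.

The first contribution of this paper is an unbiased multilevel estimator for bounded polynomials of degree $k$ of a symmetric matrix whose graph is a tree. For bounded degree, its cost for accuracy $\varepsilon\|u\|_2$ is $\varepsilon^{-2}k^{O(\log k)}$. The same bound holds for every bounded-degree pattern that excludes a fixed minor, after a preprocessing of the pattern which is not counted.

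The second contribution concerns all patterns. Let $Q_G(t)$ be the number of input entries that must be read to estimate one entry of $\cos(tA)u$ to fixed accuracy, when the pattern $G$ is known and $A$ is symmetric with $\|A\|_2,\|u\|_2\le1$. For every graph $G$ of maximum degree at most $\Delta$ and all large $t$ we prove
\begin{equation}\label{main}
c\,\omega_{ct^{1/3}}(G)^{1/3}\ \le\ Q_G(t)\ \le\ \bigl(t\,\omega_{Ct^{10}}(G)\bigr)^{C\log t},
\end{equation}
with constants depending only on $\Delta$. Here $\omega_r(G)$ is the order of the largest clique minor of depth $r$. We also prove that $Q_G(t)\ge t^{c\log t}$ on a binary tree, where $\omega_r=2$, so the factor $\log t$ in the exponent is necessary. Quantum algorithms estimate an entry of $\cos(tA)$ with $t^{O(1)}$ queries \cite{MS}. Thus (\ref{main}) also identifies the known bounded-degree patterns on which their advantage for this problem can exceed a quasi-polynomial.

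Section \ref{theory} states the problem and describes the probabilistic representation. Section \ref{algorithm} gives the pseudocodes. The variance and the cost are analyzed in Section \ref{complexity}, and the lower bounds are proved in Section \ref{limits}. We end with some open questions.

\section{Mathematical description of the problem and of the multilevel method}\label{theory}

\subsection{The problem}

Throughout, $A$ is a finite real symmetric matrix with $\|A\|\le1$. Norms are Euclidean for vectors and spectral for matrices, and $(\cdot,\cdot)$ is the scalar product. The matrix \emph{has pattern} $G$ if $a_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$. Entries on the edges of $G$ may vanish. Real arithmetic, square roots, rounding and random draws have unit cost. The letters $c,C$ denote positive constants that may change from line to line.

Consider randomized algorithms which know $G$, $t$ and an index $i$, and which read entries of $A$ and $u$ adaptively. We define $Q_G(t)$ as the least worst-case number of reads that suffices to find $(\cos(tA)u)_i$ within $1/4$ with probability at least $2/3$. This is required for every $i$, every $A$ with pattern $G$, and every $u$ with $\|u\|\le1$.

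The number $\omega_r(G)$ is the largest $p$ for which $G$ has $p$ disjoint vertex sets, pairwise joined by an edge, each inducing a connected subgraph of radius at most $r$. These sets are called \emph{branch sets}.

The upper bounds are stated for a real polynomial $f$ with
\begin{equation}\label{poly}
\deg f\le k,\qquad k\ge2,\qquad |f|\le1\ \text{ on }[-1,1].
\end{equation}
By Taylor expansion, degree $k=O(t+\log(1/\varepsilon))$ suffices to approximate $\cos(tA)$, $\sin(tA)$, $e^{-t}\cosh(tA)$ and $e^{-t}\sinh(tA)$ within $\varepsilon$. The same holds for $\cos(t\sqrt A)$ when $A\ge0$, regarded as a function of $2A-I$.

We first treat trees of blocks. Suppose that the indices are partitioned into sets $I_x$, labelled by the nodes of a rooted tree, with $i$ in the root set. Suppose also that the block $A_{yx}$ vanishes unless $x$ and $y$ are equal or adjacent. We have \emph{tree access of width $w$} if $|I_x|\le w$ for all $x$, and each of the following costs at most $(2w)^C$ operations:
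\begin{itemize}
\item reading $A_{xx}$ and the restriction $u_x$ of $u$ to $I_x$;
\item drawing a child $y$ of $x$ with probability $\pi_y\ge\|A_{yx}\|^2/w$, and reading $\pi_y$ and $A_{yx}$. With the remaining probability no child is returned.
\end{itemize}

\subsection{Probabilistic method}

Let $U_q$ be the Chebyshev polynomials of the second kind, so that $U_{-1}=0$, $U_0=1$ and $U_q(z)=2zU_{q-1}(z)-U_{q-2}(z)$. They satisfy $|U_q|\le q+1$ on $[-1,1]$, and they are orthonormal for the semicircle probability law. Hence (\ref{poly}) gives
\begin{equation}\label{coef}
f=\sum_{q\le k}c_qU_q,\qquad \sum_q c_q^2\le1 .
\end{equation}

Let $T_x$ be the subtree rooted at $x$, and let $A_{[x]}$ be the corresponding principal submatrix. Fix an \emph{order} $p\le k$. A \emph{history} is a sequence of vectors $s=(s^{(0)},\dots,s^{(p)})$, with $\|s\|^2=\sum_q\|s^{(q)}\|^2$. Terms with a negative superscript are zero. A history $s$ on $I_x$ acts as a source and produces on $T_x$ the \emph{wave} $\psi=\Psi_xs$, defined by
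\begin{equation}\label{wave}
\psi^{(q)}=2A_{[x]}\psi^{(q-1)}-\psi^{(q-2)}+s^{(q)},\qquad\text{that is,}\qquad
\psi^{(q)}=\sum_{j\le q}U_{q-j}(A_{[x]})\,s^{(j)} .
\end{equation}
Since $\|A_{[x]}\|\le1$, we have
\[
\|\Psi_x\|\le\sum_{q=0}^k(q+1)\le M,\qquad M:=(k+1)^2 .
\]
The restriction of $\Psi_xs$ to $I_x$ is $K_xs$. The \emph{kernel} $K_x$ is the block lower triangular Toeplitz matrix with blocks
\[
R_x^{(q)}=\bigl(U_q(A_{[x]})\bigr)_{xx},\qquad 0\le q\le p .
\]

For a child $y$ of $x$ and a history $\zeta$ on $I_x$, put $(J_y\zeta)^{(q)}=2A_{yx}\zeta^{(q-1)}$. Restricting (\ref{wave}) to $T_y$ gives the same recurrence with source $J_yK_xs$. Therefore
\begin{equation}\label{recursion}
\Psi_x=P_xK_x,\qquad P_x\zeta:=\zeta\oplus\bigoplus_y\Psi_yJ_y\zeta ,
\end{equation}
where $y$ runs over the children of $x$. This is a time-domain form of the classical resolvent recursion on trees \cite{AAT}. From $\|A\|\le1$ we get
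\begin{equation}\label{bounds}
\sum_y\|J_y\zeta\|^2\le4\|\zeta\|^2,\qquad \|P_x\|^2\le1+4M^2\le5M^2 .
\end{equation}

The kernels are unknown and will be sampled. A random block lower triangular matrix $\hat K_x$ is called \emph{admissible} if
\begin{equation}\label{admissible}
\E[\hat K_x]=K_x,\qquad \E\|\hat K_x-K_x\|^2\le\frac1{40M^2}.
\end{equation}
Given independent admissible kernels and a source $s$ at a node $v$, the \emph{random wave} $\hat\psi$ and its sources $\hat s$ are defined on $T_v$ by
\begin{equation}\label{randomwave}
\hat s_v=s,\qquad \hat\psi_x=\hat K_x\hat s_x,\qquad \hat s_y=J_y\hat\psi_x\quad(y\text{ a child of }x).
\end{equation}
The value $\hat\psi_x$ requires only the kernels on the path from $v$ to $x$. Each $J_y$ delays a history by one step, so the sources vanish at depth greater than $p$ below $v$.

\subsection{The multilevel method}

The levels correspond to the orders $k,\lceil k/2\rceil,\lceil k/4\rceil,\dots,1$. They are linked by the identity $U_{p+q}=U_pU_q-U_{p-1}U_{q-1}$. For $a,b\in I_x$, with all polynomials evaluated at $A_{[x]}$, it reads
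\begin{equation}\label{doubling}
\bigl(R_x^{(p+q)}\bigr)_{ab}=(U_qe_b,\,U_pe_a)-(U_{q-1}e_b,\,U_{p-1}e_a).
\end{equation}
Thus a kernel entry is given by scalar products of waves of half the order. In each scalar product, one wave will be evaluated by (\ref{randomwave}). The other will be explored by particles whose expected number at $x$ is $\E\|\hat s_x\|^2$. The cancellations between paths take place inside the kernels, which are averaged before they are used. The population is then controlled by the energy of a wave, and this energy is polynomial in $k$.

Several ingredients are borrowed. Doubling of Chebyshev moments is standard in the kernel polynomial method \cite{KPM}. Scalar products are estimated from squared amplitudes in \cite{VdN}, and splitting of particles goes back to \cite{KH}. A recursion of logarithmic depth leads to a quasi-polynomial sampler, for a different problem, in \cite{Gore}.

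\section{The multilevel algorithm}\label{algorithm}

Algorithm \ref{walk} estimates $(u,f(A_{[v]})e_a)$ for $a\in I_v$. A particle $(x,s,\lambda)$ consists of a node, a source of norm one and a positive weight. Every call of \textsc{Kernel} uses fresh random numbers.

\begin{algorithm}[ht]
\caption{Branching walk for $f=\sum_{q\le p}c_qU_q$.}\label{walk}
\begin{algorithmic}
\Procedure{Walk}{$v,a,f,u$}
\State $Y=0$; create the particle $(v,(e_a,0,\dots,0),1)$
\While{a particle $(x,s,\lambda)$ remains}
\State remove it, and set $\zeta=\textsc{Kernel}(x,p)\,s$
\State $Y=Y+\lambda\,(u_x,\sum_qc_q\zeta^{(q)})$
\State draw a child $y$ of $x$ with probability $\pi_y$
\If{a child is returned and $\theta=\|J_y\zeta\|>0$}
\State $n=\lfloor\theta^2/\pi_y+\rho\rfloor$, with $\rho$ uniform on $[0,1)$
\State create $n$ particles $(y,\,J_y\zeta/\theta,\,\lambda/\theta)$
\EndIf
\EndWhile
\State \Return $Y$
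\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm \ref{kernel} implements (\ref{doubling}). Its random wave is never formed in full. The value $\hat\psi_y$ is computed from the value at the parent of $y$ when a particle first reaches $y$, and it is kept in a hash table. The result has the same law as if the whole wave had been drawn in advance, independently of the particles.

\begin{algorithm}[ht]
\caption{Random kernel of order $r$ at the node $x$.}\label{kernel}
\begin{algorithmic}
\Procedure{Kernel}{$x,r$}
\State $\hat R^{(0)}=I$, $\hat R^{(1)}=2A_{xx}$
\For{$j=2,\dots,r$ and $a,b\in I_x$}
\State $p=\lceil j/2\rceil$, $q=\lfloor j/2\rfloor$
\For{$l=1,\dots,5000\,w^3M^{10}$}
\State start a new random wave $\hat\psi$ on $T_x$ from $(e_b,0,\dots,0)$, using $\textsc{Kernel}(\cdot,p)$
\State $Y_l=\textsc{Walk}(x,a,U_p,\hat\psi^{(q)})-\textsc{Walk}(x,a,U_{p-1},\hat\psi^{(q-1)})$
\EndFor
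\State $\hat R^{(j)}_{ab}=$ the average of the $Y_l$
\EndFor
\State \Return the block lower triangular Toeplitz matrix of $\hat R^{(0)},\dots,\hat R^{(r)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Convergence and computational complexity}\label{complexity}

\subsection{Trees of blocks}

A product of $k$ noisy kernels could in principle have exponentially large variance. The first lemma shows that it does not.

\begin{lemma}\label{stable}
For independent admissible kernels and $\|s\|=1$, the random wave (\ref{randomwave}) satisfies
\[
\E[\hat\psi]=\Psi_vs,\qquad \E\|\hat\psi\|^2\le3M^2,\qquad \sum_x\E\|\hat s_x\|^2\le13M^2 .
\]
\end{lemma}

\begin{proof}
All second moments are finite, since the tree is finite and the kernels are independent. Induction from the leaves, using (\ref{recursion}), gives
\[
\hat\psi=\Psi_vs+\sum_{x\in T_v}P_x(\hat K_x-K_x)\hat s_x .
\]
The source $\hat s_x$ depends only on the kernels of the strict ancestors of $x$. Hence the terms of the sum have mean zero and are pairwise uncorrelated. By (\ref{bounds}) and (\ref{admissible}),
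\[
\E\|\hat\psi\|^2\le M^2+\frac18\sum_x\E\|\hat s_x\|^2,\qquad
\sum_x\E\|\hat s_x\|^2\le1+4\,\E\|\hat\psi\|^2 .
\]
These inequalities give $\E\|\hat\psi\|^2\le2M^2+1/4$, and both bounds follow.
\end{proof}

The next lemma transfers this estimate to the particles.

\begin{lemma}\label{particles}
Let $p\le k$ and $\sum_qc_q^2\le1$, and assume that the kernels used by Algorithm \ref{walk} are admissible. Then the expected total number of particles is at most $13M^2$, and
\[
\E[Y]=(u,f(A_{[v]})e_a),\qquad \E[Y^2]\le19\,wM^5\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Given $\zeta$, a particle at $x$ has on average $\|J_y\zeta\|^2$ offspring at each child $y$. Let $\hat s$ be the sources of a random wave started from $(e_a,0,\dots,0)$. By induction on the depth of $x$, every measurable $F\ge0$ satisfies
\[
\E\sum_{\text{particles }(x,s,\lambda)\text{ at }x}F(s,\lambda)
=\E\Bigl[\|\hat s_x\|^2\,F\Bigl(\frac{\hat s_x}{\|\hat s_x\|},\frac1{\|\hat s_x\|}\Bigr);\ \hat s_x\ne0\Bigr].
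\]
The choice $F=1$ and Lemma \ref{stable} bound the population. The choice $F=\lambda^2$ gives
\begin{equation}\label{weights}
\E\sum_{\text{particles at }x}\lambda^2\le1 .
\end{equation}

Write $\mathcal C\zeta=\sum_qc_q\zeta^{(q)}$, so that $\|\mathcal C\|\le1$. Give a particle the value $V=\lambda(u,\mathcal C\Psi_xs)$. Then $|V|\le M\lambda\|u\|_{T_x}$, where $\|u\|_{T_x}$ is the norm of the restriction of $u$ to $T_x$. The first particle has the value $V_0=(u,f(A_{[v]})e_a)$.

For each particle let $D=g+nV'-V$. Here $g$ is its contribution to $Y$, $n$ is the number of its offspring, and $V'$ is their common value. The sum telescopes, and $Y-V_0=\sum D$. Conditionally on the particle, (\ref{recursion}) gives
\[
\E[g+nV']=\lambda\,\E\,(u,\mathcal CP_x\zeta)=\lambda(u,\mathcal CP_xK_xs)=V .
\]
So, given all generations up to a certain one, the variables $D$ of that generation are independent and centered.

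To bound their variance, note that $\E\|\zeta\|^2\le2M^2$, and hence $\E[g^2]\le2M^2\lambda^2\|u_x\|^2$. Given $y$ and $\zeta$, the mean of $n$ is $\bar n=\theta^2/\pi_y\le4w\|\zeta\|^2$, and its second moment is at most $\bar n(\bar n+1)$. Since $|V'|\le M\lambda\|u\|_{T_y}/\theta$,
\[
\E[(nV')^2]\le M^2\lambda^2\sum_y\|u\|_{T_y}^2\,\E\bigl[4w\|\zeta\|^2+1\bigr]\le9wM^4\lambda^2\sum_y\|u\|_{T_y}^2 .
\]
Thus the conditional variance of $D$ is at most $18wM^4\lambda^2\|u\|_{T_x}^2$. Subtrees at equal depth are disjoint, and there are at most $k+1$ generations. By (\ref{weights}), $Y$ has mean $V_0$ and variance at most $18(k+1)wM^4\|u\|^2$. Adding $V_0^2\le M^2\|u\|^2$ completes the proof.
\end{proof}

\begin{theorem}\label{blocks}
Let $A$ be symmetric with $\|A\|\le1$ and given by tree access of width $w$, and let $f$ satisfy (\ref{poly}). For every $0<\varepsilon\le1$ there is an unbiased estimator of $(f(A)u)_i$ with standard deviation at most $\varepsilon\|u\|$ and expected cost at most
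\[
\varepsilon^{-2}(wk)^{C\log k},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We show by induction on $r\le k$ that $\textsc{Kernel}(x,r)$ is admissible. For $r\le1$ it is exact. For $r\ge2$ it uses only orders up to $\lceil r/2\rceil<r$. Apply Lemma \ref{particles} conditionally on $\hat\psi$, and then Lemma \ref{stable} and (\ref{doubling}). Each $Y_l$ has mean $(R_x^{(j)})_{ab}$, and
\[
\E[Y_l^2]\le2\cdot19\,wM^5\cdot3M^2=114\,wM^7 .
\]
The kernel has at most $w^2M$ entries. After averaging, its mean square error in the Frobenius norm is at most $114/(5000M^2)$, which gives (\ref{admissible}).

Let $\mathcal T(r)$ be the largest expected cost of a kernel of order at most $r$. One sample $Y_l$ requests on average at most $52M^2$ kernels: one for each particle of the two walks, and at most as many for $\hat\psi$. Each request is made before the random numbers that serve it are drawn. Consequently
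\[
\mathcal T(r)\le(wk)^C\bigl(1+\mathcal T(\lceil r/2\rceil)\bigr)\quad(r\ge2),\qquad \mathcal T(1)\le(wk)^C,
\]
and $\mathcal T(k)\le(wk)^{C\log k}$. Finally, average $\lceil19wM^5\varepsilon^{-2}\rceil$ independent runs of \textsc{Walk} from the root with $a=i$, and use (\ref{coef}) and Lemma \ref{particles}.
\end{proof}

The vector $f(A)e_i$ depends only on the principal submatrix indexed by the ball of radius $k$ around $i$, so tree access is needed only there. We obtain it from the following result.

\medskip\noindent\emph{Tree partitions} \cite{DO,Wood}. The vertices of a graph of treewidth less than $\tau$ and maximum degree $\Delta\ge1$ can be partitioned into sets of size $O(\tau\Delta)$, labelled by the nodes of a tree, so that every edge lies within a set or joins two adjacent sets.

\medskip\noindent Choosing uniformly among the children joined to a set by an edge then gives tree access of width $O(\tau\Delta^2)$. The partition does not depend on the values of $A$ and $u$. Like a symbolic factorization, it can be shared by all matrices with the same pattern. Its construction inspects the whole ball, and this \emph{preprocessing} is not counted below.

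\begin{corollary}\label{minorfree}
For symmetric $A$ with $\|A\|\le1$ and $f$ as in (\ref{poly}), the estimator of Theorem \ref{blocks} has expected cost at most $\varepsilon^{-2}k^{C\log k}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The pattern is a tree of maximum degree $\Delta$, given by lists of neighbors. There is no preprocessing, and $C=C(\Delta)$.
\item[(b)] The pattern is any tree, and in each nonzero row $x$ one can at unit cost draw a column $y$ with probability $a_{xy}^2/\sum_za_{xz}^2$ and read that probability. There is no preprocessing, and $C$ is absolute.
\item[(c)] The pattern has maximum degree $\Delta$, has no minor isomorphic to a fixed graph $H$, and has been preprocessed. Here $C=C(\Delta,H)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) and (b), root the tree at $i$, use singletons as blocks, and discard any draw that is not a child. The widths are $\Delta$ and $1$, the latter because rows have norm at most one. In (c), by \cite{DEMWW}, the pattern is a subgraph of the strong product of a path and a graph of treewidth $O_H(\Delta)$. A ball of radius $k$ involves at most $2k+1$ vertices of the path, so it has treewidth $O_H(\Delta k)$.
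\end{proof}

Case (b) allows hubs of any degree. For a multiple of an adjacency matrix, its sampling rule is the choice of a uniform neighbor.

\subsection{Arbitrary patterns}

A general pattern is reduced to a tree of blocks by deleting a sparse random set of indices. The next lemma is a weighted form of the separator argument of Plotkin, Rao and Smith \cite{PRS}. Weighted separators and random deletion sets of this kind were studied by Dvo\v r\'ak \cite{Dv1,Dv2}. We include a proof with the parameters needed here.

\begin{lemma}\label{delete}
Let $G$ have $N$ vertices, let $\ell=\log_2(2N)$ and $0<\delta\le1$, and let $r>4\ell^2/\delta$ be an integer. There is a random vertex set $Z$ that contains each vertex with probability at most $3\delta$, and such that $G-Z$ always has treewidth less than $r\,\omega_r(G)^2$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_r(G)$. We first fix positive vertex weights $\mu$ of total one, and construct a set $Z$ with the stated treewidth property and $\mu(Z)\le\delta$. Put $\mu'=\mu+1/N$ and $\delta'=\delta/(2\ell)$.

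The construction is recursive. A call receives a connected set $X$ and a family $\mathcal H$ of disjoint, pairwise adjacent branch sets of radius at most $r$, lying outside $X$. Every member of $\mathcal H$ has a neighbor in $X$, and every outside neighbor of $X$ lies in $Z$ or in a member of $\mathcal H$. We start from the components of $G$ with $\mathcal H$ and $Z$ empty. In a call, choose $v\in X$ and let $D_0,D_1,\dots$ be the distance layers from $v$ in $G[X]$.

Suppose first that $D_{r+1}$ is empty. Form a new branch set from $v$ and from one shortest path in $G[X]$ to a neighbor of each member of $\mathcal H$. Remove this set from $X$ and add it to $\mathcal H$. The enlarged family is a clique minor of depth $r$, so it has at most $\omega$ members. The new member has at most $1+(\omega-1)r\le\omega r$ vertices.

Suppose now that $D_{r+1}$ is not empty. Let $\alpha_j$ and $\beta_j$ be the total $\mu'$-weights of the layers before and after $D_j$. We claim that some $j\in\{1,\dots,r\}$ satisfies
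\[
\mu'(D_j)\le\delta'\min(\alpha_j,\beta_j).
\]
Otherwise every such $j$ has $\alpha_{j+1}>(1+\delta')\alpha_j$ or $\beta_{j-1}>(1+\delta')\beta_j$. These sequences are monotone and their terms here lie in $[1/N,2]$. So each alternative occurs at most $\ell/\log_2(1+\delta')\le\ell/\delta'$ times, which contradicts the choice of $r$. Move such a layer $D_j$ from $X$ to $Z$, and charge its weight to the vertices of the lighter side, in proportion to $\mu'$.

In both cases, make a call for each component of what remains of $X$, passing the members of $\mathcal H$ adjacent to it. When a vertex is charged, the weight of its component is at least halved, so it is charged at most $\ell$ times. Hence $\mu(Z)\le2\ell\delta'=\delta$.

Give each call the bag formed by the union of its family, including the new member if there is one. The calls that hold a given branch set form a subtree of the recursion. An edge of $G-Z$ lies in the bag of the call in which its later endpoint enters a branch set. The bags therefore form a tree decomposition of $G-Z$, and each has at most $r\omega^2$ vertices.

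To obtain the random set, start from unit weights and repeat the construction $J=\lceil\ell/\delta\rceil$ times, applying it to the normalized weights. After each round, double the weights on the set just found. The final total weight is at most $N(1+\delta)^J$. So a vertex belongs to at most $\log_2N+J\log_2(1+\delta)\le3J\delta$ of the sets. Choose one of the $J$ sets uniformly.
\end{proof}

\begin{theorem}\label{upper}
Let $G$ be a known graph of maximum degree at most $\Delta$, let $A$ be symmetric with pattern $G$ and $\|A\|\le1$, and let $f$ satisfy (\ref{poly}). Let $0<\varepsilon\le1$. After a preprocessing that depends only on $G,i,k,\varepsilon$, the number $(f(A)u)_i$ can be estimated with root mean square error at most $\varepsilon\|u\|$ and expected cost at most
\[
\bigl(k\,\omega_r(G)/\varepsilon\bigr)^{C\log k},\qquad r=\lceil Ck^{10}\varepsilon^{-2}\rceil,
\]
where $C=C(\Delta)$. In particular, the upper bound in (\ref{main}) holds for $t\ge2$.
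\end{theorem}

\begin{proof}
Restrict $G$, $A$ and $u$ to the ball of radius $k$ around $i$, for which $\ell\le Ck$. Draw $Z$ from Lemma \ref{delete} with $\delta=\varepsilon^2/(200k^8)$. Let $\Pi$ be the coordinate projection on $Z$, and put $A'=(I-\Pi)A(I-\Pi)$. For a fixed vector $\xi$ we have $\|(A-A')\xi\|\le\|\Pi A\xi\|+\|\Pi\xi\|$, and the root mean square of this is at most $2\sqrt{3\delta}\,\|\xi\|$. The recurrence of the $U_q$ gives
\[
U_q(A')-U_q(A)=2\sum_{j<q}U_{q-1-j}(A')\,(A'-A)\,U_j(A).
\]
Apply this to $e_i$. The vectors $U_j(A)e_i$ do not depend on $Z$, and $\sum_q|c_q|\le\sqrt{k+1}\le k$. Hence
\[
\bigl(\E\|f(A')e_i-f(A)e_i\|^2\bigr)^{1/2}\le4k^4\sqrt{3\delta}\le\varepsilon/2 .
\]
A tree partition, stored for each possible $Z$, gives tree access to $A'$ of width $O(\Delta^2r\,\omega_r(G)^2)$. Apply Theorem \ref{blocks} to $A'$ with accuracy $\varepsilon/2$.

For (\ref{main}), take $\varepsilon=1/100$ and a polynomial (\ref{poly}) of degree $O(t)$ within $1/100$ of $\cos(tz)$. Stop the algorithm at ten times the bound on its expected cost, and use the inequalities of Chebyshev and Markov.
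\end{proof}

\section{Performance limits}\label{limits}

We now examine how far any randomized algorithm could improve on these bounds. Two families of examples are used. In both, the input is encoded in a linear system $B\xi=e_v$ that has a solution of small norm. The following lemma converts such a system into an entry of a cosine. It follows the zero-energy arguments used for quantum formula evaluation \cite{FGG,RS}.

\begin{lemma}\label{probe}
Let $\beta,W\ge1$, and let $B$ be symmetric with $\|B\|\le\beta$. Suppose that $B\xi=e_v$, $\|\xi\|^2\le W$ and $|\xi_v|\le2$. Let $t\ge C\beta W$, with $C$ a large absolute constant. Add a new index $o$, and set
\[
b=\sqrt{2\pi\beta/t},\qquad
A=\frac1{2\beta}\begin{pmatrix}0&b\,e_v^T\\ b\,e_v&B\end{pmatrix}.
\]
Then $\|A\|\le1$ and $|\cos(tA)_{oo}-\cos(\pi\xi_v)|\le1/10$.
\end{lemma}

\begin{proof}
The norm bound holds because $b\le1$. For $\phi=e_o-b\xi$ we have $2\beta A\phi=-b^2\xi_ve_o$, and so $(tA+\pi\xi_v)\phi=-\pi b\,\xi_v\,\xi$. By the spectral theorem,
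\[
\|(\cos(tA)-\cos(\pi\xi_v))\phi\|\le2\pi b\sqrt W .
\]
Take the entry $o$, and use $\phi_o=1$ and $\|\phi-e_o\|\le b\sqrt W$. The error is at most $(2\pi+1)b\sqrt W\le1/10$.
\end{proof}

\subsection*{Example A: Patterns with a shallow clique minor}

We use the Forrelation problem of Aaronson and Ambainis \cite{AA}. Its inputs are two functions $g,g':\{0,1\}^m\to\{-1,1\}$, and
\[
\Phi=2^{-3m/2}\sum_{x,y}g(x)(-1)^{x\cdot y}g'(y).
\]
They proved that distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ with error probability at most $1/3$ requires $\Omega(2^{m/2}/m)$ randomized queries. This problem was applied to matrix functions in \cite{MS}. Here it has to be placed inside a prescribed pattern.

\begin{theorem}\label{lowerminor}
Let $G$ have maximum degree at most $\Delta$, and let $r\ge1$ be an integer. If $t\ge C(\Delta)\,r^3$, then $Q_G(t)\ge c\,\omega_r(G)^{1/3}$, even when $u=e_i$.
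\end{theorem}

\begin{proof}
Write $\Phi=M_l\cdots M_1$ with $l=3m+2$, as follows. The first $m$ factors each duplicate every coordinate with a factor $2^{-1/2}$. They are followed by $\operatorname{diag}(g)$, the $m$ orthogonal butterfly factors of the Hadamard transform, $\operatorname{diag}(g')$, and the $m$ transposed duplications. Every factor has norm at most one, and at most two nonzero entries in each row and column.

Define $L$ by $(Lz)_0=z_0$ and $(Lz)_j=z_j-M_jz_{j-1}$ for $1\le j\le l$. Its first and last blocks are scalars, with unit vectors $e_0$ and $e_l$. Put
\[
B_0=\begin{pmatrix}0&L\\L^T&0\end{pmatrix},\qquad h=\frac1{\sqrt2}\begin{pmatrix}e_0\\e_l\end{pmatrix},\qquad
B=\begin{pmatrix}0&1&0\\1&0&h^T\\0&h&B_0\end{pmatrix}.
\]
Forward and backward substitution give $(h,B_0^{-1}h)=\Phi$ and $\|B_0^{-1}h\|^2\le l+1$. Let $v$ be the first index of $B$. Then $\xi=(\Phi,1,-B_0^{-1}h)$ satisfies
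\begin{equation}\label{forr}
B\xi=e_v,\qquad \xi_v=\Phi,\qquad \|\xi\|^2\le Cm,\qquad \|B\|\le3 .
\end{equation}

Let $F$ be the graph of $B$ with a pendant edge added at $v$. It does not depend on $g$ or $g'$. It has maximum degree three and at most $6(m+1)2^m+3$ vertices. Choose the largest $m\ge1$ for which this number is at most $\omega_r(G)$. If there is none, then $\omega_r(G)$ is bounded by a constant, and the theorem holds because at least one entry must be read. Counting the neighbors of one branch set shows that $m\le C(\Delta)\,r$.

Assign a branch set to each vertex of $F$, and a connecting edge of $G$ to each edge of $F$. Each branch set has a spanning tree of depth at most $r$, containing at most three ends of chosen edges. Join these ends to their median in the tree, or to one of them if there are fewer than three. This exhibits in $G$ a subdivision of $F$ whose paths have at most $4r+1$ edges.

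Suppose that an edge $xy$ of weight $\gamma$ in $B$ becomes the path $x=z_0,\dots,z_n=y$. In the quadratic form $\eta\mapsto(\eta,B\eta)$, replace the term $2\gamma\eta_x\eta_y$ by
\[
\gamma\eta_x^2+\gamma\eta_y^2-\gamma n\sum_{j<n}(\eta_{z_{j+1}}-\eta_{z_j})^2 .
\]
Let $\tilde B$ be the resulting matrix, and extend $\xi$ to $\tilde\xi$ by linear interpolation along the paths. A path contributes zero to $\tilde B\tilde\xi$ at its interior vertices, $\gamma\xi_y$ at $x$, and $\gamma\xi_x$ at $y$. Hence
\[
\tilde B\tilde\xi=e_v,\qquad \tilde\xi_v=\Phi,\qquad \|\tilde B\|\le Cr,\qquad \|\tilde\xi\|^2\le Crm .
\]
The pendant path supplies an unused neighbor $o$ of $v$, and $t\ge Cr^2m$. So Lemma \ref{probe}, with all remaining entries set to zero, gives a matrix $A$ with pattern $G$.

In the two cases of the Forrelation problem, $\cos(\pi\Phi)\ge0.99$ or $\cos(\pi\Phi)\le-0.3$. An estimate of $\cos(tA)_{oo}$ within $1/4$ therefore distinguishes them. Each entry of $A$ depends on at most three values of $g$ and $g'$. Thus $Q_G(t)\ge c\,2^{m/2}/m\ge c\,\omega_r(G)^{1/3}$.
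\end{proof}

Taking $r=\lfloor ct^{1/3}\rfloor$ completes the proof of (\ref{main}).

\subsection*{Example B: Binary trees}

We next show that the logarithmic number of levels reflects a real difficulty. The plan, a recursion of formula trees with a promise, is that of \cite{ZKH}. The new point is a stage that multiplies the query cost by a power of its depth, while it multiplies the norm of the solution only by a constant, apart from an additive term.

Let $\mathsf R(g)$ be the randomized query complexity of a partial Boolean function $g$, with error probability $1/3$. A \emph{formula of means} is a binary tree whose leaves are distinct variables and whose inner nodes take the arithmetic or the harmonic mean of their two children.

\begin{lemma}\label{gadget}
Let $m$ be a power of two. There are a partial Boolean function $g$ with $\mathsf R(g)\ge\sqrt{m/6}$, a number $\alpha\in[4/3+1/64,\,2]$, and a formula of means of depth at most $4m^2$, with the following property. When the bits $0,1$ are entered as the numbers $1,2$, the formula equals $4/3$ on $g^{-1}(0)$ and $\alpha$ on $g^{-1}(1)$.
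\end{lemma}

\begin{proof}
Take a complete tree of depth $m^2$ in which the four children of a node are labelled by $(\sigma,\sigma')\in\{-1,1\}^2$. The value of a node is the arithmetic mean over $\sigma$ of the harmonic mean over $\sigma'$ of the values of its children. A terminal node takes the harmonic mean of its own $2m$ variables. This is a formula of means of depth $2m^2+\log_2(2m)\le4m^2$.

We define two input distributions. Each nonterminal node draws an independent uniform sign $\eta$. Its child $(\sigma,\sigma')$ receives the increment $\eta\sigma'$ under $\mu_0$, and $\eta\sigma$ under $\mu_1$. A terminal node at which the increments from the root add up to $S$ draws a uniform permutation $\kappa$ of $\{1,\dots,2m\}$. It sets its bit $j$ to one exactly when $\kappa(j)\le m+S$. Its value is then $H(p(S))$, where
\[
p(S)=\min\Bigl(1,\max\Bigl(0,\frac{m+S}{2m}\Bigr)\Bigr),\qquad H(p)=\frac1{1-p/2}.
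\]

By induction, the value of a node depends only on its depth and its running sum. It is the harmonic mean under $\mu_0$, and the arithmetic mean under $\mu_1$, of the two values at the next depth whose sums differ from its own by $\pm1$. Let $S$ now be a sum of $m^2$ independent signs. The value at the root is $1/\E[1-p(S)/2]=4/3$ on the whole support of $\mu_0$. It is $\alpha:=\E[H(p(S))]\le2$ on the whole support of $\mu_1$.

Put $X=S^2/m^2$, so that $\E[X]=1$ and $\E[X^2]\le3$. Since $H''\ge1/2$, $\E[p(S)]=1/2$ and $\min(1,X)\ge X-X^2/4$,
\[
\alpha-\frac43\ \ge\ \frac14\operatorname{Var}p(S)=\frac1{16}\,\E[\min(1,X)]\ \ge\ \frac1{64}.
\]
The two supports are therefore disjoint. Let $g$ be $0$ on the first and $1$ on the second.

Consider a deterministic algorithm that makes $q\le m$ distinct queries. We run it on $\mu_0$ and $\mu_1$ together until the answers differ, drawing the random choices only when they are needed. When a query first passes through a nonterminal node, towards the child $(\sigma,\sigma')$, draw its sign $\eta_1$ for $\mu_1$ uniformly, and use $\eta_0=\eta_1\sigma\sigma'$ for $\mu_0$. Use the same permutations in both runs. Each run has the correct law.

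The first visited child of every node receives equal increments in the two runs. A query reaches at most one new child that is not the first visited child of its parent, namely where it leaves the part of the tree already explored. Hence the two sums at any queried terminal node differ by at most $2q$. Given everything drawn so far, $\kappa(j)$ is uniform on at least $m$ values. So the two answers to a query differ with probability at most $2q/m$.

The acceptance probabilities under $\mu_0$ and $\mu_1$ thus differ by at most $2q^2/m$. By averaging, the same holds for randomized algorithms. Computing $g$ requires a difference of at least $1/3$.
\end{proof}

We also need the composition theorem of Gavinsky, Lee, Santha and Sanyal \cite{GLSS}. For partial Boolean functions $g'$ and $g$, let $g'\circ g$ be obtained by substituting a separate copy of $g$ for each variable of $g'$. Then
\begin{equation}\label{compose}
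\mathsf R(g'\circ g)\ge c\,\mathsf R(g')\sqrt{\mathsf R(g)}
\end{equation}
with $c$ absolute. They use error probability $4/9$ for the outer function, which for Boolean outputs changes only the constant.

\begin{theorem}\label{lowertree}
For all large $t$, the complete binary tree $G$ of depth $\lceil t\rceil$ satisfies $Q_G(t)\ge t^{c\log t}$. This holds even when $u=e_i$ and only diagonal entries of $A$ are unknown.
\end{theorem}

\begin{proof}
Consider a symmetric matrix $B$ on a rooted tree, with diagonal entries $d_x$ and with weight $b_z$ on the edge from $z$ to its parent. Provided no denominator vanishes, define from the leaves upwards
\[
y_x=\frac1{d_x-\sum_zb_z^2y_z},\qquad \xi^x=y_x\Bigl(e_x-\sum_zb_z\xi^z\Bigr),
\]
where $z$ runs over the children of $x$. Substitution shows that $B_{[x]}\xi^x=e_x$ and $\xi^x_x=y_x$. The numbers $W_x=\|\xi^x\|^2$ satisfy
\begin{equation}\label{witness}
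W_x=y_x^2\Bigl(1+\sum_zb_z^2W_z\Bigr).
\end{equation}

An input bit is stored in a leaf as $d_x=1$ or $d_x=1/2$, which gives $y_x=1$ or $y_x=2$. Means are built from two kinds of vertices with $d_x=0$. A vertex with one child and edge weight $1$ maps $y$ to $-1/y$. A vertex with two children and edge weights $2^{-1/2}$ maps $y,y'$ to $-2/(y+y')$. The second followed by the first gives the arithmetic mean. The first, applied to both arguments and followed by the second, gives the harmonic mean.

At all these vertices $1/2\le|y_x|\le2$, and the values of the children have a common sign. Hence $|y_x|\sum_zb_z^2|y_z|=1$, and (\ref{witness}) gives
\begin{equation}\label{additive}
\frac{W_x}{|y_x|}\le2+\max_z\frac{W_z}{|y_z|}.
\end{equation}

A \emph{stage} consists of the formula of Lemma \ref{gadget} and two further vertices above it. Put $\gamma=1/(\alpha-4/3)\le64$ and $d=4\gamma/3-1$. The lower vertex has diagonal entry $d$, and weight $\sqrt\gamma$ on the edge to its child. The upper one has diagonal entry $0$ and weight $1$. Together they map $y$ to $y'=\gamma y-d$, so they take $4/3$ to $1$ and $\alpha$ to $2$. By (\ref{witness}) they map $W$ to $y'^2+1+\gamma W\le5+64W$. Together with (\ref{additive}), this shows that a stage whose inputs have $W_x\le W$ has an output with $W_x\le C(W+m^2)$.

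Take $m=2^n$, and substitute stages into the variables of stages until there are $n$ layers of them. The result is a matrix $B$ with $\|B\|\le C$, on a binary tree of depth at most $C^n$, with root $v$. Let $g_n$ be the $n$-fold composition of $g$. On the domain of $g_n$ we have
\[
B\xi^v=e_v,\qquad \xi_v^v=1+g_n,\qquad \|\xi^v\|^2\le C^n .
\]
By (\ref{compose}) and Lemma \ref{gadget}, $\mathsf R(g_n)\ge(c\,2^{n/4})^n$.

Choose $n=\lfloor c\log t\rfloor$ with $c$ small. Then Lemma \ref{probe} applies, and the tree, with $o$ as a new root, fits in $G$. The entry $\cos(tA)_{oo}$ is within $1/10$ of $-1$ or of $1$, according to the value of $g_n$. Each entry of $A$ depends on at most one bit. Therefore $Q_G(t)\ge\mathsf R(g_n)\ge t^{c\log t}$.
\end{proof}

The upper and lower bounds combine into the following classification.

\begin{theorem}\label{classification}
Fix $\Delta\ge3$, and let $\mathcal G$ be a nonempty class of graphs of maximum degree at most $\Delta$. Put $Q(t)=\sup_{G\in\mathcal G}Q_G(t)$ and $\omega(r)=\sup_{G\in\mathcal G}\omega_r(G)$. Then, as $t,r\to\infty$,
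\begin{align*}
Q(t)\le\exp\bigl((\log t)^{O(1)}\bigr)&\iff\omega(r)\le\exp\bigl((\log r)^{O(1)}\bigr),\\
Q(t)\ge\exp\bigl(t^{\Omega(1)}\bigr)&\iff\omega(r)\ge\exp\bigl(r^{\Omega(1)}\bigr).
\end{align*}
If $\mathcal G$ consists of the graphs of maximum degree at most $\Delta$ in a minor-closed class $\mathcal M$, then
\[
Q(t)=\begin{cases}
t^{O(1)}&\text{if $\mathcal M$ omits some forest},\\
t^{\Theta(\log t)}&\text{if $\mathcal M$ contains all forests but not all graphs},\\
2^{\Theta(t)}&\text{if $\mathcal M$ contains all graphs}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The equivalences follow from (\ref{main}). In the middle case $\omega(r)$ is bounded, and Theorems \ref{upper} and \ref{lowertree} apply. The last case is essentially known \cite{MS}. Its lower bound follows from (\ref{forr}) and Lemma \ref{probe} with $m=\lfloor ct\rfloor$, and its upper bound from reading a ball of radius $k=O(t)$.

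In the first case the graphs of $\mathcal M$ have bounded pathwidth \cite{GM1}. Take a breadth-first spanning tree of the ball, and an optimal path decomposition of that tree. A tree path from a vertex of the first bag to a vertex of the last one meets every bag, and it has at most $2k+1$ vertices. Its removal lowers the pathwidth and leaves at most $\Delta(2k+1)$ components. By induction on the pathwidth the ball has $k^{O(1)}$ vertices, and it can be read in full.
\end{proof}

\section{Conclusion}

The question raised in \cite{AHM} has been studied for symmetric matrices, with errors measured relative to the Euclidean norm of the vector. Three results were obtained. First, on trees of bounded degree, and on preprocessed bounded-degree patterns that exclude a minor, any bounded polynomial of degree $k$ has an unbiased estimator of cost $\varepsilon^{-2}k^{O(\log k)}$. This extends size-independent Monte Carlo evaluation to trigonometric functions on those patterns without an exponential cost in $t$. Second, the order of the exponent is optimal, already on binary trees. Third, on known patterns of bounded degree, quasi-polynomially many reads suffice exactly when the shallow clique minors grow at most quasi-polynomially.

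The constants have not been optimized, and no claim is made about practical running times. It would be of interest to narrow the gap between the depths $t^{1/3}$ and $t^{10}$ in (\ref{main}). It also remains open whether the preprocessing can be avoided on planar patterns, as it can on trees, when the pattern itself must be discovered by queries.

\end{document}
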